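# Greedy Is Optimal at Every Fixed Integer Speed for Online Broadcast Scheduling with General Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online broadcast scheduling in which each request announces, on arrival, an arbitrary time-dependent profit function. Chekuri et al. showed that a greedy algorithm with integer speed $s$ is $(1+1/s)$-competitive, and that their analysis of this algorithm is tight. We show that, when the number of pages is unrestricted, no online algorithm has a better ratio at any such speed. The bound holds for randomized algorithms with unlimited computation, on instances with 0/1 profits in which a 1-speed schedule satisfies every request. The profit functions used are not unimodal.

We also determine, up to $\log\log n$ factors, the speed at which greedy stops being optimal on $n$ pages. The fraction of the optimum that must be lost online is $(1-o(1))/(s+1)$ for $s=o(\log n/\log\log n)$, and is $o(1/s)$ for $s=\omega(\log n\log\log n)$. The latter is an existence result for randomized algorithms and gives no bound on running time.

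## 1 Introduction

A server that monitors many data sources can probe only a few of them at a time, but one probe may answer many client queries. The value of an answer depends on when the probe is made. One client may want a reading close to a particular moment, while another may accept a reading in any of several periods. Chekuri, Gal, Im, Khuller, Li, McCutchen, Moseley and Raschid [3] modeled this situation as broadcast scheduling with a profit function for each request, and called the problem MAX-PFT. It generalizes throughput maximization (MAX-THP), where each request has a single time window.

For MAX-THP, Gandhi et al. [6] gave an offline $3/4$-approximation, which Im and Sviridenko [7] improved to $0.7759$. Online, Kim and Chwa [11] showed that greedy is 2-competitive, and [3] credits them with a matching lower bound at speed 1. For MAX-PFT, Chekuri et al. analyzed the greedy algorithm MAPF, which in each slot broadcasts the $s$ pages of largest additional profit. They proved that it is $(1+1/s)$-competitive against a 1-speed optimum, and gave instances on which it does no better [3, Theorems 5 and 6].

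Those instances are tailored to MAPF, and there is reason to expect more from another algorithm. MAPF ignores everything that a request says about the future. When all requests are for distinct pages and have single windows, Jeżabek [8] obtains a ratio that approaches 1 exponentially fast in $s$. In this paper we show that, for general profit functions, neither this information nor randomization improves the ratio.

The closest earlier lower bound is that of Kapralov, Post and Vondrák [9] for online welfare maximization with coverage valuations. They showed that no polynomial-time algorithm beats the factor 2 unless NP = RP. Udwani and Wajc have recently obtained information-theoretic bounds for online coverage welfare; see the account in [4, Section 9.3]. MAX-PFT is a coverage welfare problem with pages as agents and slots as items, but lower bounds for the welfare model do not transfer to it. A welfare algorithm knows nothing about future items, and the proof in [9] relies on agents leaving without warning. A MAX-PFT algorithm is told in advance every slot at which a pending request can be served, including the last one. Our contribution is a tight bound against this better informed algorithm, at every speed.

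### 1.1 Problem Definitions

There are $n$ pages, and time is slotted. A request $J$ consists of a page $p$, an arrival time $a$, and a non-negative integer profit function $g$ with finite support contained in $\{a,a+1,\dots\}$. Its profit in a schedule is the largest $g(t)$ over the slots $t$ in which $p$ is broadcast, or 0 if $p$ is never broadcast. An instance is a finite collection of requests, and the objective is the total profit.

An *$s$-speed* schedule broadcasts at most $s$ pages per slot. We write OPT for the optimal 1-speed profit. An online algorithm learns a request, including all of $g$, at the beginning of slot $a$. A randomized algorithm is *$c$-competitive* if its expected profit is at least $\mathrm{OPT}/c$ on every fixed instance. Thus the adversary is oblivious.

Let $\lambda(s,n)$ be the infimum of all $\lambda\ge0$ such that some randomized $s$-speed online algorithm has expected profit at least $(1-\lambda)\mathrm{OPT}$ on every instance with $n$ pages. We call it the optimal *loss*. It is non-decreasing in $n$. The guarantee for MAPF says that, for every integer $s\ge1$,

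$$\lambda(s,n)\le \frac1{s+1}. \tag{1}$$

### 1.2 Outline of Results

**A tight lower bound:** We show that $\sup_n\lambda(s,n)=1/(s+1)$ for every integer $s\ge1$. Hence the optimal $s$-speed competitive ratio for MAX-PFT is exactly $1+1/s$, for deterministic and randomized algorithms alike (Section 3). The lower bound holds even if the algorithm may distribute its $sT$ broadcasts freely over a horizon of $T$ slots. Coming within a factor $1-\eta$ of (1), for fixed $\eta$, takes $2^{O(s\log(2s))}$ pages. The requests have many intervals each, so the bound does not apply to MAX-THP or to unimodal profits.

**The role of the number of pages:** The exponential number of pages cannot be avoided. We show that there exists a randomized $(1+\epsilon)$-competitive algorithm with speed $O(\log n\log^2(1/\epsilon))$, for any horizon and any number of requests. We also show that the transition from loss $(1-o(1))/(s+1)$ to loss $o(1/s)$ occurs within a $\log\log n$ factor of speed $\log n$ (Section 4). These algorithms come from a minimax argument, and we do not claim that they are efficient.

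## 2 Preliminaries

### 2.1 Requests with 0/1 Profits

If $g$ takes only the values 0 and 1, we say that the request *accepts* the slots in $S=\{t:g(t)=1\}$. It is *satisfied* if its page is broadcast in one of them.

By the slicing trick of [3], this case is fully general. Replace a request by one request for each $j=1,\dots,\max_t g(t)$, accepting the slots $\{t:g(t)\ge j\}$. This preserves the profit of every schedule and can be done on arrival.

### 2.2 From a Known Distribution to the Worst Case

Section 4 uses the following standard form of the minimax principle.

**Lemma 1** *Fix $n$, an integer $s\ge1$ and a real $\theta$. Suppose that for every finitely supported distribution on instances, some randomized $s$-speed online algorithm has expected profit at least $\theta\,\mathrm E[\mathrm{OPT}]$. Then a single randomized $s$-speed online algorithm has expected profit at least $\theta\,\mathrm{OPT}$ on every instance.*

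**Proof:** Let $A(I)$ be the profit of a deterministic algorithm $A$ on instance $I$. For a finite family of instances, the matrix with entries $A(I)-\theta\,\mathrm{OPT}(I)$ has finitely many distinct rows. Against every distribution on its columns, some row has non-negative expectation. By the minimax theorem, some mixture of rows is non-negative in every column.

A deterministic algorithm makes one of finitely many choices after each of countably many histories. These algorithms therefore form a compact metrizable product space, and the probability measures on this space are weakly compact. Each function $A\mapsto A(I)$ depends on finitely many coordinates, so the measures that meet the guarantee on $I$ form a closed set. We have shown that any finitely many of these sets intersect. Hence all of them do. □

## 3 A Lower Bound for All Online Algorithms

This section proves the following theorem.

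**Theorem 1** *Let $s\ge1$ and $0<\eta\le1$ be real. There are a horizon $T$ and a finitely supported distribution on MAX-PFT instances with 0/1 profits and $n=2^{O(\eta^{-4}s\log(2s/\eta))}$ pages such that:*

1. *In every instance, a 1-speed schedule satisfies all requests.*
2. *Every randomized online algorithm that makes at most $sT$ broadcasts in the $T$ slots leaves unsatisfied, in expectation, at least a fraction $(1-\eta)/(s+1)$ of the requests.*

By averaging, every randomized $s$-speed algorithm has a fixed instance on which its ratio is at least $(s+1)/(s+\eta)$. Letting $\eta$ tend to 0 and using (1), we obtain:

**Corollary 1** *For every integer $s\ge1$, with the number of pages unrestricted, the optimal competitive ratio of $s$-speed algorithms for MAX-PFT is $1+1/s$, with or without randomization.*

We first describe the idea informally. Time is divided into rounds, and each round has a hidden random letter that is revealed only afterwards. The optimum broadcasts each page once per round, in a slot determined by the recent letters. A request provides for every possible sequence of future letters. It marks a small random fraction $\delta$ of the nodes in the tree of these sequences, and along each branch it accepts only the first marked node.

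The optimum serves the request at the first marked node of the true branch. Scaled by $\delta$, the number of rounds until this happens is roughly exponential with mean 1. The request may still accept many later slots, but all of them lie on false branches. We charge a broadcast on a false branch to the round in which that branch left the true one. It can help only requests that had arrived by that round and that the optimum had not served earlier, and it reaches only a $\delta$ fraction of them. With $s$ broadcasts per page and round, the algorithm should therefore miss a fraction of about

$$\int_0^\infty e^{-x}e^{-sx}\,dx=\frac1{s+1}.$$

Several ingredients are borrowed. The cyclic assignment of slots to pages, and the combination of diminishing coverage with random departures, follow [9]. The independent marks play the role of Feige's partition systems [5]. Preparing sets for every continuation of the input is familiar from lower bounds for online set cover [1] and its versions with delay or deadlines [2, 12]. The new step is the construction and charging argument showing that the false branches give the algorithm essentially no advantage. This is what yields the exact constant.

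### 3.1 The Construction

**Parameters.** Let $u=\lceil5/\eta\rceil$ and set

$$m=\lceil2us\rceil,\qquad D=2u^2,\qquad K=\lceil D(s+1)\rceil,\qquad L=D+DK,\qquad R=uL.$$

Let $\delta=1/m$ and $\rho=1-\delta$. The pages are the elements of the group $G=\mathbb Z_K^L$. Thus $n=K^L$, which is within the claimed bound.

**Rounds and labels.** There are $R+L-1$ rounds of $n$ consecutive slots each, so $T=n(R+L-1)$. The slots of round $r$ are named $(r,x)$ for $x\in G$, in any fixed order. Draw letters $\omega_1,\dots,\omega_{R+L-1}$ independently and uniformly from $\mathbb Z_K$, and put $\omega_i=0$ for $i\le0$. These letters are the only randomness in the instance.

For page $p$, the *label* of slot $(r,x)$ is $v=x-p\in G$. We number its coordinates $v_{r-L+1},\dots,v_r$. For a fixed page and round, every label belongs to exactly one slot.

A broadcast of $p$ in this slot is *correct* if $v_i=\omega_i$ for all $r-L+1\le i\le r$. Otherwise it is *incorrect*, and its *index* is the least $i$ with $v_i\ne\omega_i$.

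**Batches and words.** For each page $p$ and each $b\in\{1,\dots,R\}$, a batch $(p,b)$ of requests for $p$ arrives in the first slot of round $b$.

A *word* is a string $w=w_1\cdots w_d$ over $\mathbb Z_K$ with $1\le d\le L$. For batch $(p,b)$, the *slot of $w$* is the slot of round $r=b+d-1$ whose label for $p$ is

$$(\omega_{r-L+1},\dots,\omega_{b-1},\,w_1,\dots,w_d). \tag{2}$$

The first part of (2) is empty when $d=L$. Distinct words have distinct slots. The *true words* of the batch are

$$w^{(d)}=\omega_b\cdots\omega_{b+d-1},\qquad 1\le d\le L.$$

A broadcast of $p$ in the slot of $w$ is correct exactly when $w$ is true.

**Requests.** A *type* is a pair $(\varphi,f)$, where $\varphi$ maps the words of length at most $D$ to $\{1,\dots,m\}$, and $f\in\{D+1,\dots,L\}$. A word $w$ is *marked* if $|w|\le D$ and $\varphi(w)=1$. Every batch contains one request of every type. The request of type $(\varphi,f)$ accepts the slot of $w$ if and only if both of the following hold:

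- no proper prefix of $w$ is marked;
- $w$ is marked, or $|w|=f$.

It accepts no other slots. By (2), the profit functions in batch $(p,b)$ depend only on the letters $\omega_i$ with $i<b$.

The *lifetime* of a request is the least $\ell$ for which $w^{(\ell)}$ is marked. It is infinite if no true word is marked. A finite lifetime is at most $D$. The purpose of $f$ is to let the optimum serve the requests of infinite lifetime.

For counting, we give all requests equal *weight*, normalized so that each batch has weight 1. The total weight is $nR$. Within a batch, the weight of a set of requests is its probability under a uniformly random type. For such a type, the words of length at most $D$ are marked independently with probability $\delta$, and $f$ is independent of the marks and uniform over $DK$ values.

### 3.2 Analysis

We start with part 1 of the theorem.

**Lemma 2** *The schedule consisting of all correct broadcasts has speed 1 and satisfies every request.*

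**Proof:** In slot $(r,x)$, the only page whose broadcast is correct is $x-(\omega_{r-L+1},\dots,\omega_r)$. A request of finite lifetime $\ell$ accepts the slot of $w^{(\ell)}$. A request of infinite lifetime accepts the slot of $w^{(f)}$. Both are true words, so the schedule broadcasts the requested page in that slot. □

An online algorithm can find few of these broadcasts.

**Lemma 3** *If an online algorithm makes at most $sT$ broadcasts, of which $H$ are correct, then $\mathrm E[H]\le sT/K$.*

**Proof:** Condition on the algorithm's random bits and on $\omega_1,\dots,\omega_{r-1}$. This determines every request that arrives by the end of round $r$, and hence every broadcast made in that round. The letter $\omega_r$ is still uniform, so each of these broadcasts is correct with probability at most $1/K$. Now take expectations and sum over the rounds. □

The next lemma restricts what any broadcast can accomplish. In its last two cases the broadcast may take place long after round $b+\ell-1$, but its index cannot exceed $b+\ell-1$.

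**Lemma 4** *Consider a request of type $(\varphi,f)$ in batch $(p,b)$, with finite lifetime $\ell$. If a broadcast of $p$ in the slot of $w$ satisfies it, then one of the following holds.*

- *(a) The broadcast is correct and lies in round $b+\ell-1$.*
- *(b) The broadcast is incorrect, its index lies in $[b,b+\ell-1]$, and $w$ is marked.*
- *(c) The broadcast is incorrect, its index lies in $[b,b+\ell-1]$, and $|w|=f$.*

**Proof:** Suppose first that $w=w^{(d)}$ is true. If $d>\ell$, then $w$ has a marked proper prefix. If $d<\ell$, then $w$ is unmarked and $d<f$. In neither case is its slot accepted. So $d=\ell$, and (a) holds.

Otherwise, let $i$ be the first position with $w_i\ne\omega_{b+i-1}$. By (2), the broadcast has index $b+i-1$. If $i>\ell$, then $w^{(\ell)}$ would be a marked proper prefix of $w$. Hence $1\le i\le\ell$, and the second condition for acceptance gives (b) or (c). □

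Let $\beta=sT/(nR)$ be the number of broadcasts available per batch. The next bound holds for every schedule, even one chosen with knowledge of all the letters.

**Lemma 5** *Fix the letters and a schedule with at most $sT$ broadcasts, of which $H$ are correct. The weight of the unsatisfied requests is at least*

$$nR\sum_{\ell=1}^D\delta\rho^{\ell-1+\beta\ell}\;-\;D\delta H\;-\;\frac{D\delta}{K}\,sT.$$

**Proof:** We count only requests of finite lifetime. We first bound from below the weight of those that are not satisfied through case (b) of Lemma 4. We then subtract the weight satisfied through (a) or (c).

*Case (b).* Fix $\ell\le D$. Let $N_{p,b}$ be the number of incorrect broadcasts of $p$ with index in $[b,b+\ell-1]$. Let $W$ be the set of words whose slots, for batch $(p,b)$, contain one of these broadcasts. Then $|W|\le N_{p,b}$, and $W$ contains no true word. The schedule is fixed, so $W$ does not depend on the type.

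The event that the lifetime equals $\ell$ involves only the marks of true words. It is therefore independent of the marks in $W$. It follows that the requests in the batch that have lifetime $\ell$ and mark no word of $W$ have weight at least

$$\delta\rho^{\ell-1}\rho^{N_{p,b}}.$$

None of them is satisfied through (b).

A broadcast is counted in $N_{p,b}$ for one page $p$ and at most $\ell$ values of $b$. Thus $\sum_{p,b}N_{p,b}\le\ell sT=\beta\ell\, nR$. Since $y\mapsto\rho^y$ is convex and decreasing,

$$\sum_{p,b}\rho^{N_{p,b}}\ge nR\,\rho^{\beta\ell}.$$

Multiplying by $\delta\rho^{\ell-1}$ and summing over $\ell$ gives the first term.

*Case (a).* Consider a correct broadcast of $p$ in round $r$. For each $\ell\le D$, it can satisfy requests of lifetime $\ell$ only in batch $(p,r-\ell+1)$, and these have weight at most $\delta$. So it satisfies weight at most $D\delta$ through (a).

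*Case (c).* Consider an incorrect broadcast of $p$ in round $r$ with index $j$. Case (c) can occur only in the at most $D$ batches $(p,b)$ with $j-D+1\le b\le j$. In such a batch it requires a finite lifetime, which has probability at most $D\delta$. It also requires the independent event $f=r-b+1$, which has probability at most $1/(DK)$. So the broadcast satisfies weight at most $D\cdot D\delta/(DK)=D\delta/K$ through (c).

There are $H$ correct broadcasts and at most $sT$ incorrect ones, and the lemma follows. □

**Proof of Theorem 1:** Part 1 is Lemma 2. For part 2, let $U$ be the fraction of requests that the algorithm leaves unsatisfied. By Lemmas 3 and 5,

$$\mathrm E[U]\ \ge\ \sum_{\ell=1}^D\delta\rho^{\ell-1+\beta\ell}-\frac{2\beta\delta D}{K}
\ =\ \frac{\delta\rho^\beta\,\bigl(1-\rho^{(\beta+1)D}\bigr)}{1-\rho^{\beta+1}}-\frac{2\beta\delta D}{K}. \tag{3}$$

Since $R=uL$, we have $s\le\beta\le(1+1/u)s$. Since $2us\le m\le2u(s+1)$, we have $\beta\delta\le1/u$ and $(\beta+1)\delta\ge1/(2u)$. Bernoulli's inequality gives

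$$\rho^\beta\ge1-\beta\delta\ge1-\frac1u
\qquad\text{and}\qquad
\frac{\delta}{1-\rho^{\beta+1}}\ge\frac1{\beta+1}\ge\frac{1-1/u}{s+1}.$$

The choices of $D$ and $K$ give

$$\rho^{(\beta+1)D}\le e^{-D/(2u)}=e^{-u}\le\frac1u
\qquad\text{and}\qquad
\frac{2\beta\delta D}{K}\le\frac{2}{u(s+1)}.$$

Substituting these four bounds in (3),

$$\mathrm E[U]\ \ge\ \frac{(1-1/u)^3-2/u}{s+1}\ \ge\ \frac{1-5/u}{s+1}\ \ge\ \frac{1-\eta}{s+1}.\qquad\square$$

The proof is unchanged if every request is replicated the same number of times. So Corollary 1 also holds if an additive constant is allowed in the definition of the competitive ratio.

## 4 Speed Versus the Number of Pages

In this section we show that the number of pages in Theorem 1 is close to the smallest possible, in terms of its exponent.

**Theorem 2** *Let $n\ge2$ and $h=\lceil2(1+\ln n)\rceil$. For all integers $k\ge2$, $c\ge3$ and $s\ge2ckh$, there exists a randomized $s$-speed online algorithm whose expected profit on every MAX-PFT instance with $n$ pages is at least $(1-\lambda)\mathrm{OPT}$, where*

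$$\lambda=4\left(2^{-k}+\frac{e^{-c/4}}{s}\right).$$

We build on the posterior matching method of Kesselheim, Molinaro, Patton and Singla [10]. For online set cover, they pass to a known input distribution, maintain the running maximum of the posterior of the optimal solution, and bound its cost by Doob's inequality.

Here a bound on expected cost is not enough. Each slot has a hard capacity, and valuable requests may arrive precisely when that capacity has been used up. We therefore take the maximum only over the longest *recent* stretch of time that fits in the slot. This gives every request a guarantee that holds whatever happened before it arrived.

By Section 2, we may assume 0/1 profits and a known, finitely supported distribution on instances. Let $T$ be a common horizon. For each instance, fix an optimal 1-speed schedule that never idles, and let $O_t$ be the page it broadcasts at time $t$. Let $\mathcal F_\tau$ be the information given by the requests that arrive by time $\tau$. For $\tau\le t$ and $a\le b\le t$, define

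$$q_t^\tau(p)=\Pr[O_t=p\mid\mathcal F_\tau],\qquad M_t(a,b)=\sum_p\max_{a\le\tau\le b}q_t^\tau(p).$$

These quantities are known to the algorithm at time $t$. Note that $M_t(a,a)=1$.

> **Algorithm: RECENT-POSTERIORS**
>
> At each time $t$:
>
> 1. Let $a_t$ be the least $a\in\{1,\dots,t\}$ with $M_t(a,t)\le kh$. Put $z_t(p)=\max_{a_t\le\tau\le t}q_t^\tau(p)$.
> 2. Make $\lfloor s/2\rfloor$ independent draws. Each returns page $p$ with probability $z_t(p)/(kh)$, and returns nothing with the remaining probability.
> 3. Make $\lceil s/2\rceil$ independent draws from the distribution $q_t^t$.
> 4. Broadcast every page drawn.

Step 2 is well defined because $\sum_pz_t(p)\le kh$. We first show that the posterior at any given time is unlikely to be discarded.

**Lemma 6** *For all $a\le t$ and all integers $j\ge1$, $\ \Pr[M_t(a,t)>jh\mid\mathcal F_a]\le2^{-j}$.*

**Proof:** For each $p$, the sequence $q_t^\tau(p)$, $a\le\tau\le t$, is a martingale with values in $[0,1]$. Write $q=q_t^a(p)$. By Doob's maximal inequality, given $\mathcal F_a$, its maximum is at least $y$ with probability at most $\min(1,q/y)$. Integrating over $y\in(0,1]$ bounds the expected maximum by $q+q\ln(1/q)$. A distribution on $n$ pages has entropy at most $\ln n$, so

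$$\mathrm E[M_t(a,t)\mid\mathcal F_a]\le1+\ln n\le h/2.$$

Markov's inequality proves the case $j=1$.

For $j>1$ we use induction. Let $b\le t$ be the first time with $M_t(a,b)>h$, if there is one. Such a time exists with conditional probability at most $1/2$. It is a stopping time, and $b>a$. Moreover,

$$M_t(a,t)\le M_t(a,b-1)+M_t(b,t)\le h+M_t(b,t).$$

Thus $M_t(a,t)>jh$ requires that $b$ exists and that $M_t(b,t)>(j-1)h$. Given the value of $b$ and the history up to that time, the latter event has probability at most $2^{-(j-1)}$ by the induction hypothesis. □

Now fix a time $a$, a history up to time $a$, and a request arriving at time $a$ in this history. Let $p$ be its page and $S$ its set of accepted slots. Until the end of the proof of Theorem 2, probabilities are conditioned on this history. Let $\mathcal E$ be the event that the optimal schedule satisfies the request, and let

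$$Y=\sum_{t\in S}q_t^t(p).$$

**Lemma 7** $\ \mathrm E\bigl[\mathbf 1_{\mathcal E}\,e^{-sY/2}\bigr]\le2/s$.

**Proof:** Let $Y_t=\sum_{\tau\in S,\,\tau\le t}q_\tau^\tau(p)$. It is at most $Y$ and is determined by $\mathcal F_t$. Since $\mathbf 1_{\mathcal E}\le\sum_{t\in S}\mathbf 1[O_t=p]$,

$$\mathrm E\bigl[\mathbf 1_{\mathcal E}e^{-sY/2}\bigr]
\le\sum_{t\in S}\mathrm E\bigl[\mathbf 1[O_t=p]\,e^{-sY_t/2}\bigr]
=\mathrm E\Bigl[\sum_{t\in S}q_t^t(p)\,e^{-sY_t/2}\Bigr].$$

The last sum is a right-endpoint Riemann sum of a decreasing function. It is therefore at most $\int_0^\infty e^{-sy/2}dy=2/s$. □

**Proof of Theorem 2:** Let $x=\Pr[\mathcal E]$. We show that the algorithm satisfies the request with probability at least $(1-\lambda)x$. We may assume $x>0$. Define

$$\mu=\sum_{t\in S}q_t^a(p),\qquad X=\sum_{t\in S}q_t^a(p)\,\mathbf 1[M_t(a,t)\le kh].$$

The number $\mu$ is fixed by the history, and $\mu\ge x$ by the union bound. We have $0\le X\le\mu$, and Lemma 6 gives $\mathrm E[X]\ge(1-2^{-k})\mu$.

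If $M_t(a,t)\le kh$, then $a_t\le a$, so $z_t(p)\ge q_t^a(p)$. Hence $\sum_{t\in S}z_t(p)\ge X$. Given the whole instance, all draws are independent. Since $\lfloor s/2\rfloor\ge ckh$,

$$\Pr[\text{the request is unsatisfied}\mid\text{instance}]\le e^{-cX-sY/2}. \tag{4}$$

*Case 1: $x\le1/2$.* By concavity, $1-e^{-cX}\ge(X/\mu)(1-e^{-c\mu})$. So (4) shows that the request is satisfied with probability at least

$$(1-2^{-k})(1-e^{-c\mu})\ \ge\ \tfrac34(1-e^{-cx})\ \ge\ \tfrac34\cdot2x\,(1-e^{-c/2})\ \ge\ x.$$

The middle inequality uses concavity on $[0,1/2]$, and the last uses $c\ge3$.

*Case 2: $x>1/2$.* Markov's inequality applied to $\mu-X$ gives $\Pr[X<\mu/2]\le2^{1-k}$. Outside this event, $X>1/4$. By (4) and Lemma 7,

$$\Pr[\mathcal E\text{ holds and the request is unsatisfied}]\ \le\ 2^{1-k}+\frac{2e^{-c/4}}{s}\ =\ \frac\lambda2.$$

So the request is satisfied with probability at least $x-\lambda/2\ge(1-\lambda)x$.

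Now sum over the requests arriving at time $a$, average over the histories, and sum over $a$. The expected profit is at least $(1-\lambda)\mathrm E[\mathrm{OPT}]$. Lemma 1 completes the proof. □

Together, the two theorems locate the speed at which MAPF stops being optimal.

**Corollary 2** *The following hold for MAX-PFT. In parts 1 and 2, $s=s(n)$ is a positive integer and $n\to\infty$.*

1. *If $s=o(\log n/\log\log n)$, then $(s+1)\lambda(s,n)\to1$.*
2. *If $s=\omega(\log n\log\log n)$, then $(s+1)\lambda(s,n)\to0$.*
3. *For all $n\ge2$ and $0<\epsilon\le1/2$, there exists a randomized $(1+\epsilon)$-competitive algorithm with speed $O(\log n\log^2(1/\epsilon))$.*

**Proof:** In part 1 we have $s\log(2s)=o(\log n)$. So for each fixed $\eta$, Theorem 1 needs at most $n$ pages once $n$ is large. With (1), this gives $1-\eta\le(s+1)\lambda(s,n)\le1$.

In part 2, apply Theorem 2 with $k=\lceil2\log_2s\rceil$ and $c=\lfloor s/(2kh)\rfloor$. The hypothesis implies $s/\log s=\omega(\log n)$, so $c\to\infty$. Thus $\lambda(s,n)\le4/s^2+4e^{-c/4}/s=o(1/s)$.

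In part 3, take $k=\lceil\log_2(16/\epsilon)\rceil$, $c=\lceil4\ln(16/\epsilon)\rceil$ and $s=2ckh$. The loss is at most $\epsilon/2$, and $1-\epsilon/2\ge1/(1+\epsilon)$. □

## 5 Conclusions

The guarantee of Chekuri et al. for online MAX-PFT cannot be improved at any fixed integer speed, and it remains essentially optimal for speeds nearly logarithmic in the number of pages. At a fixed speed, a better ratio requires a restriction on the instances, such as a bound on the number of pages or a condition on the shape of the profit functions.

Two questions remain. The first is the exact location of the transition between speeds $\log n/\log\log n$ and $\log n\log\log n$. The second is whether a polynomial-time algorithm can achieve the guarantee of Theorem 2.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *STOC*, 2003.

[2] Y. Azar, A. Chiplunkar, S. Kutten and N. Touitou. Set cover with delay – clairvoyance is not required. *ESA*, 2020.

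[3] C. Chekuri, A. Gal, S. Im, S. Khuller, J. Li, R. McCutchen, B. Moseley and L. Raschid. New models and algorithms for throughput maximization in broadcast scheduling. *WAOA*, 2010.

[4] H. Esfandiari and M. Hajiaghayi. Prophet secretary for matroids and XOS valuations: a separation at 1−1/e and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[6] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3):324–360, 2006.

[7] S. Im and M. Sviridenko. Optimizing maximum flow time and maximum throughput in broadcast scheduling. arXiv:1309.3675, 2013.

[8] J. Jeżabek. Increasing machine speed in on-line scheduling of weighted unit-length jobs in slotted time. *SOFSEM*, 2009.

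[9] M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. *SODA*, 2013. arXiv:1204.1025.

[10] T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[11] J. Kim and K. Chwa. Scheduling broadcasts with deadlines. *Theoretical Computer Science*, 325:479–488, 2004.

[12] N. Touitou. Nearly-tight lower bounds for set cover and network design with deadlines/delay. *ISAAC*, 2021.
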